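# Optimal Depth at Minimal Width for Geometric Deep Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The controlled universal approximation theorem of Kratsios and Papon approximates a Lipschitz map from a $p$-manifold to an $m$-manifold, to accuracy $\epsilon$, by a geometric deep network of width about $p+m+2$. Its depth is of order $\epsilon^{-2p}$, of order $\epsilon^{-4p-2}$, or exponential, according to the activation function. We show that width $p+m$ and depth $O(\epsilon^{-p/2})$ suffice for every non-affine $C^2$ activation, polynomials included, and for the leaky ReLU. One more neuron suffices for the ReLU. For scalar Euclidean targets, this lowers the width at which the optimal uniform rate is known from $p+11$ to $p+1$, or to $p+2$ for the ReLU. For every other activation admitted by Kratsios and Papon, however irregular, we obtain depth $O(\epsilon^{-p}\log^3(1/\epsilon))$. Conversely, for monotone activations we prove that no width below $p+m$ is universal when $2^{m-1}$ divides $p$ or $p+1$, and hence whenever $m\le2$.

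## 1 Introduction

Many learning problems have inputs or outputs on a curved space, such as a sphere, a hyperbolic space, or a cone of covariance matrices. A *geometric deep network* (GDN) handles such data by placing a feedforward network between two Riemannian exponential charts. Kratsios and Papon (2022) proved that deep and narrow GDNs are universal on small geodesic balls. Their theorem includes depth estimates, and so also quantifies the Euclidean theorem of Kidger and Lyons (2020).

For a Lipschitz target and a smooth non-polynomial activation, they obtain width $p+m+2$ and depth $O(\epsilon^{-2p})$. For a polynomial activation they obtain width $p+m+3$ and depth $O(\epsilon^{-4p-2})$. Their remaining estimate depends on the activation's modulus of continuity, and is exponential in a power of $1/\epsilon$ even for the ReLU.

The Euclidean literature improves either the width or the depth. Hanin and Sellke (2017) use ReLU networks of width $p+m$, at depth $O(\epsilon^{-p-1})$. Yarotsky (2018) reaches the optimal ReLU depth $O(\epsilon^{-p/2})$, at width $2p+10$ when $m=1$; see Vegner and Gashkov (2012) for an earlier univariate result on circuits. Zhang, Lu and Zhao (2024) transfer ReLU rates to many non-polynomial activations. Yarotsky and Zhevnerchuk (2020, Theorem 5.1) treat every activation with a non-zero second derivative somewhere, but only for exponents strictly above $p/2$ and with no prescribed width.

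The closest result that we know is due to Liu and Chen (2024). They attain the optimal rate at width $p+1$ in the $L^q$ norms, $q<\infty$, and at width $p+11$ in the uniform norm. Hernandez and Zuazua (2026) also work at width $p+1$ in integral norms, with a slower rate but explicit bounds on the weights.

### Contributions

Theorem 3 attains depth $O(\epsilon^{-p/2})$ in the uniform norm at width $p+m$. It gives the corresponding estimate for any modulus of continuity, and it improves every row of the Kratsios–Papon table. For polynomial activations, its width is also two less than that of the qualitative Kidger–Lyons theorem.

Theorem 5 shows that the width $p+m$ is minimal for monotone activations in a new range of dimensions, which includes $m=2$ for every $p$. Thus, for activations such as the leaky ReLU or $t^3$ and for $m\le2$, a single family of networks has both the least possible width and the least possible order of depth.

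### Our Approach

At width $p+m$, all neurons are occupied by the input and the output, and none is left for intermediate values. We therefore build the network from *shears* $(x,y)\mapsto(x,y+G(x))$. Shrinking $y$ frees its neuron temporarily. We compute there, record a very small displacement, undo the computation, and restore the scale of $y$.

Several ingredients are borrowed. Carrying a value through an almost linear neuron is due to Kidger and Lyons (2020). Undoing a computation goes back to Bennett (1973), computing in occupied registers to Ben-Or and Cleve (1992), and saving a register by taking limits to Bringmann, Ikenmeyer and Zuiddam (2018). Storing $L^2$ bits in $L$ weights is the bit extraction of Bartlett, Maiorov and Meir (1998). Yarotsky and Zhevnerchuk (2020) give polynomial and periodic versions of it. Our multiscale expansion follows Siegel (2023).

The new step is to perform the extraction, with a continuous cutoff, inside the $p+1$ occupied neurons and with only a constant-factor loss of depth.

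### Organization of Paper

Section 2 recalls the geometric background. Section 3 states the results and their applications. Appendix A lists the facts we quote, Appendix B proves the upper bounds, and Appendix C proves the lower bounds.

### Notation and Standing Assumptions

A *network* of depth $L$ is a map $W_{L+1}\circ\sigma\circ W_L\circ\dots\circ\sigma\circ W_1$, where the $W_i$ are affine and $\sigma$ acts componentwise. Its *width* is the size of its largest hidden layer. We write $t_+=\max\{t,0\}$. The activation always satisfies the hypothesis of Kratsios and Papon.

**Assumption 1.** The function $\sigma\in C(\mathbb R)$ is not affine and has a non-zero derivative at some point.

**Definition 1 (Types of Activation).** We call $\sigma$ *curved* if $\sigma(t_0+t)=\sigma(t_0)+at+bt^2+o(t^2)$ for some $t_0$ and some $a,b\neq0$. It *has a corner* if its one-sided derivatives at some point exist, are finite, and differ. It is *leaky* if it has a corner at which their product is positive.

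Every non-affine $C^2$ function is curved, as are the ELU and $(t_+)^2$. The leaky ReLU is leaky. Every non-affine piecewise $C^2$ activation is curved or has a corner.

## 2 Background

### 2.1 Uniform Continuity

Throughout, $\mathcal X$ and $\mathcal Y$ are complete connected Riemannian manifolds of dimensions $p,m\ge1$. For a uniformly continuous $f:\mathcal X\to\mathcal Y$, put
$$\omega(f,\delta)=\sup\{d_{\mathcal Y}(f(x),f(x')):d_{\mathcal X}(x,x')\le\delta\}.$$
Subdividing a minimizing geodesic gives
$$d_{\mathcal Y}(f(x),f(x'))\le\omega(f,\delta)\big(1+d_{\mathcal X}(x,x')/\delta\big).\tag{1}$$

### 2.2 Riemannian Geometry

We identify tangent spaces with Euclidean spaces by orthonormal bases. The complement of the cut locus $\operatorname{Cut}(x)$ is open and dense, and contains the open ball of radius $\operatorname{inj}(x)$ about $x$. On this complement, $\operatorname{Exp}_x$ has a smooth inverse $\operatorname{Log}_x$ with $|\operatorname{Log}_x(x')|=d(x,x')$. Both maps are Lipschitz on compact subsets of their domains.

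**Definition 2 (GDN; Kratsios and Papon, 2022).** A GDN based at $(x^\star,y^\star)\in\mathcal X\times\mathcal Y$ is a map $\hat f=\operatorname{Exp}_{y^\star}\circ g\circ\operatorname{Log}_{x^\star}$, where $g:\mathbb R^p\to\mathbb R^m$ is a network. Its width and depth are those of $g$.

## 3 Main Results on GDNs

### 3.1 Controlled Universal Approximation

Fix a uniformly continuous $f:\mathcal X\to\mathcal Y$, base points $x^\star,y^\star$, and a non-empty compact $K\subseteq\mathcal X$ with
$$K\cap\operatorname{Cut}(x^\star)=\emptyset,\qquad f(K)\cap\operatorname{Cut}(y^\star)=\emptyset.\tag{2}$$
Let $R=\max_Kd_{\mathcal X}(x^\star,\cdot)$ and $R'=\max_{f(K)}d_{\mathcal Y}(y^\star,\cdot)$. The geometry enters through three Lipschitz constants, each taken to be at least $1$:

- $\kappa_1$, for $\operatorname{Exp}_{x^\star}$ on the ball of radius $R$;
- $\kappa'$, for $\operatorname{Log}_{y^\star}$ on $f(K)$;
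- $\kappa''$, for $\operatorname{Exp}_{y^\star}$ on the ball of radius $R'+1$.

Set $\kappa_2=3\kappa'\kappa''$.

**Theorem 3 (Controlled Approximation by Narrow GDNs).** Let $0<\epsilon\le1$, let $\delta>0$ satisfy $\omega(f,\delta)\le\epsilon/(\kappa_2\sqrt m)$, and put $N=2+\kappa_1R/\delta$. There is a GDN $\hat f$ based at $(x^\star,y^\star)$ with the following properties.

(i) **Approximation:** $\max_{x\in K}d_{\mathcal Y}(f(x),\hat f(x))\le\epsilon$.

(ii) **Complexity:** its width and depth are at most those in Table 1.

| Activation $\sigma$ | Width | Depth |
|---|---|---|
| Curved or leaky | $p+m$ | $C_p\,m\,N^{p/2}$ |
| With a corner | $p+m+1$ | $C_p\,m\,N^{p/2}$ |
| Assumption 1 only | $p+\max\{m,2\}+1$ | $C_{p,\sigma}\,m\,N^{p}\log^3N$ |

*Table 1: Complexity of the GDN. The constants depend only on their subscripts.*

**Remark 4 (The Domain of Approximation).** The proof of Kratsios and Papon takes $K$ to be a closed ball about $x^\star$ of radius $R<\operatorname{inj}(x^\star)$, with $\omega(f,R)<\operatorname{inj}(f(x^\star))$. Such a ball satisfies (2) with $y^\star=f(x^\star)$. Passing from balls to (2) is elementary; the substance of Theorem 3 is Table 1.

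### 3.2 Obstructions to Narrower or Shallower Networks

Both lower bounds already hold between Euclidean spaces.

**Theorem 5 (The Width is Minimal).** Suppose that $2^{m-1}$ divides $p$ or $p+1$. There are a polynomial map $f:\mathbb R^p\to\mathbb R^m$ and an $\epsilon_0>0$ such that
$$\max_{|x|\le2}|f(x)-g(x)|\ge\epsilon_0$$
for every network $g$ of width less than $p+m$ with a continuous monotone activation.

The case $m=1$ is known (Hanin and Sellke, 2017; Johnson, 2019). So are $(p,m)=(1,2)$ for the ReLU (Park et al., 2021) and $(p,m)=(2,2)$ (Hwang, 2025). Chu and Weinkove (2026) obtain the lower bound $p+m$ for $p\in\{2,3,4,7,8\}$ and $m\le p$. We adapt their antipodal argument, replacing immersions of projective space by anticommuting matrices.

The depth bound is known (see Yarotsky and Zhevnerchuk, 2020, Theorem 3.2). We record it in the form we need.

**Proposition 6 (The Depth is Optimal).** Let $\sigma$ be piecewise polynomial with finitely many pieces, and fix a width $w$. Suppose every $1$-Lipschitz function on $[0,1]^p$ is uniformly within $\epsilon$ of a network of width at most $w$ and depth at most $L$, where $L\ge1$. Then $L\ge c_{p,w,\sigma}\,\epsilon^{-p/2}$.

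### 3.3 Applications

If $\mathcal X$ and $\mathcal Y$ are Cartan–Hadamard manifolds, their cut loci are empty, and Theorem 3 holds on every compact set. This covers the hyperbolic networks of Ganea et al. (2018) and GDNs on positive-definite matrices. Between spheres, (2) asks only that $K$ and $f(K)$ each omit a point, whose antipode then serves as the base point.

In Euclidean space the theorem reads as follows.

**Corollary 7 (Deep and Narrow Euclidean Networks).** Let $\sigma$ be curved or leaky, $f\in C([0,1]^p,\mathbb R^m)$, and $L\ge1$. Some network $g$ of width at most $p+m$ and depth at most $C_pmL$ satisfies
$$\max_{[0,1]^p}|f-g|\le3\sqrt m\;\omega(f,L^{-2/p}).$$
For the ReLU, the same holds at width $p+m+1$.

## Conclusion

For curved and leaky activations, uniform approximation at depth $O(\epsilon^{-p/2})$ needs no neurons beyond those holding the input and output. Under Assumption 1 alone, the depth is still polynomial, with an exponent independent of the activation. Our constructions use limits, and we claim no bound on the size of the weights.

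### Future Work

Three questions remain open here. We do not know whether the ReLU attains the optimal uniform rate at width $p+1$. We do not know whether the last row of Table 1 can be brought down to the exponent $p/2$. Finally, for $m>p+1$, Hwang (2025) proves universality of leaky ReLU networks at the smaller width $\max\{2p+1,m\}$, and we give no depth estimate at that width.

## Appendix A. Additional Background

Besides the Borsuk–Ulam theorem, we use the following facts.

**(A1)** If $\sigma$ is continuous and not a polynomial, networks of depth one are dense in $C([-1,1])$ (Leshno et al., 1993).

**(A2)** A family of sets with $k$ real parameters has VC-dimension $O(kt)$ if membership is decided by $t$ arithmetic operations and comparisons (Goldberg and Jerrum, 1995).

**(A3)** Let $\sigma$ be continuous and monotone, and let $w\ge\max\{p,m\}$. On any compact set, a network $\mathbb R^p\to\mathbb R^m$ of width at most $w$ is a uniform limit of the first $m$ coordinates of continuous injections $\mathbb R^p\to\mathbb R^w$ (Chu and Weinkove, 2026, Lemma 5.1).

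**(A4)** The Chebyshev polynomials satisfy $T_M(\cos\theta)=\cos M\theta$ and $T_M'(\cos\theta)=M\sin M\theta/\sin\theta$. The polynomial $T_{2^t}$ is the $t$-th iterate of $T_2$. On $[-1,1]$, Markov's inequality gives $|T_M'|\le M^2$ and $|T_M''|\le M^4$.

**(A5)** Put $x_0=0$. The hyperplanes $x_i-x_j\in\mathbb Z$, for $0\le i<j\le p$, cut $\mathbb R^p$ into the Kuhn triangulation. Its vertex set is $\mathbb Z^p$, and its nodal function at the origin is
$$\phi(x)=\Big(1-\max_{0\le i<j\le p}|x_i-x_j|\Big)_+ .$$
The triangulation scaled by $1/2$ refines it, and each new vertex is the midpoint of an old edge.

## Appendix B. Proofs

Implied constants depend only on $p$, except in Section B.5, where they may also depend on $\sigma$.

### B.1 Technical Lemmas

Let $e=0$ for the first row of Table 1, and $e=1$ for the other two. Let $\mathcal N_d(L)$ be the closure, under locally uniform convergence, of the networks $\mathbb R^d\to\mathbb R^d$ of width at most $d+e$ and depth at most $L$. Composition is continuous in this topology, so
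$$\mathcal N_d(L)\circ\mathcal N_d(L')\subseteq\mathcal N_d(L+L').$$

If $\sigma'(t_0)\ne0$, then $(\sigma(t_0+\eta t)-\sigma(t_0))/(\eta\sigma'(t_0))\to t$ locally uniformly as $\eta\to0$. Hence $\Phi\in\mathcal N_d(L)$ implies $\Phi\times\mathrm{id}\in\mathcal N_{d+1}(L)$. We may therefore apply a map to selected coordinates and keep the others fixed. We write such maps as assignments, executed from left to right.

For $G\in C(\mathbb R^d)$, define
$$\operatorname{cost}(G)=\inf\{L:\ (x,y)\mapsto(x,y+G(x))\text{ belongs to }\mathcal N_{d+1}(L)\}.$$

**Lemma 8.** Affine functions have cost $0$, and $\operatorname{cost}(aG+bH)\le\operatorname{cost}(G)+\operatorname{cost}(H)$. Precomposition with a surjective affine map does not increase cost. A locally uniform limit of functions of cost at most $L$ has cost at most $L$.

*Proof.* Composing shears adds their functions, and conjugating by a scaling of $y$ multiplies the function by a scalar. A surjective affine map is a coordinate projection after an affine change of variables. Finally, $\mathcal N_{d+1}(L)$ is closed. ∎

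In the next lemma $\operatorname{cost}(h)$ has coefficient one, so the lemma can be iterated at linear expense.

**Lemma 9 (Commutators).** Let $h\in C(\mathbb R)$.

(i) If $G\in C^1(\mathbb R^d)$, then $\operatorname{cost}(\partial_1G\cdot h(G))\le\operatorname{cost}(h)+2\operatorname{cost}(G)$.

(ii) If $h(0)=0$, then $\operatorname{cost}(\operatorname{sign}(t)h(|t|))\le\operatorname{cost}(h)+2\operatorname{cost}(|t|)$.

*Proof.* For $\eta>0$, the assignments
$$y\leftarrow\eta y+G(x),\qquad x_1\leftarrow x_1-\eta h(y),\qquad y\leftarrow(y-G(x))/\eta$$
send $(x,y)$ to
$$\Big(x',\ y+\frac{G(x)-G(x')}{\eta}\Big),\qquad x'=x-\eta\,h(G(x)+\eta y)\,(1,0,\dots,0).$$
Letting $\eta\to0$ proves (i).

For (ii), take $G(x)=|x|$. The quotient converges locally uniformly away from $x=0$. It is also bounded in modulus by $|h(|x|+\eta y)|$, which is small near $x=0$. So the convergence is locally uniform everywhere. ∎

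### B.2 Depth Estimates for Deep and Narrow Networks

**Proposition 10.** Let $\sigma$ belong to one of the first two rows of Table 1. Let $F:[0,1]^p\to\mathbb R$ be $1$-Lipschitz for the maximum norm, and let $J\ge1$ be an integer. Some $G$ of cost $O(2^{Jp/2})$ satisfies $|F-G|\le3\cdot2^{-J}$ on $[0,1]^p$.

We reduce this to sums of separated nodal functions. Let $n\ge4$ be a power of $4$, and put
$$L=n^{p/2},\qquad Z=\{0,\dots,n-1\}^p,\qquad Q_z=4z+[-1,1]^p,\qquad D=[-2,4n-2]^p.$$
Given $b:Z\to\{0,1\}$, define
$$B(x)=\sum_{z\in Z}b(z)\,\phi(x-4z),\qquad\chi(x)=\sum_{z\in Z}\phi(x-4z).$$
Both functions vanish off the cubes $Q_z$, and $B=b(z)\chi$ on $Q_z$. With $\Delta(t)=1-\operatorname{dist}(t,4\mathbb Z)$, we have
$$\chi(x)=\Big(\min_{0\le i<j\le p}\Delta(x_i-x_j)\Big)_+\qquad(x\in D).\tag{3}$$
Indeed, write $x=4z+\xi$ with $\xi\in[-2,2]^p$. If some $|\xi_j|>1$, both sides vanish. Otherwise $\Delta(x_i-x_j)=1-|\xi_i-\xi_j|$ for all $i,j$.

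**Proposition 11.** Let $\sigma$ be as in Proposition 10. For every $b$ and every integer $r\ge\log_2n$, some function of cost $O(L)+r^{O(1)}$ is within $2^{-r}$ of $B$ on $D$.

This is proved in Sections B.3 and B.4.

*Proof of Proposition 10.* For $k\ge0$, let $F_k$ be piecewise affine on the Kuhn triangulation scaled by $2^{-k}$, with value $2^{-k}\lfloor2^kF(x)\rfloor$ at each vertex $x$ in $[0,1]^p$. Then $|F_k-F|\le2\cdot2^{-k}$. Let $F_{-1}$ be the constant $\lfloor F(0)\rfloor$.

By (A5), the values of $F_{k-1}$ at the vertices of level $k$ lie in $2^{-k}\mathbb Z$. Therefore
$$F_k(x)-F_{k-1}(x)=2^{-k}\sum_{v\in\{0,\dots,2^k\}^p}d_{k,v}\,\phi(2^kx-v),\qquad d_{k,v}\in\mathbb Z,\quad|d_{k,v}|\le6.$$
Write $v=4z+a$ with $a\in\{-1,0,1,2\}^p$, and write each coefficient as $d=\sum_{l=1}^6(\mathbf 1_{d\ge l}-\mathbf 1_{d\le-l})$. The sum over $v$ becomes a signed sum of $12\cdot4^p$ functions $B(2^kx-a)$, where $n$ is the least power of $4$ exceeding $2^k$. For $x\in[0,1]^p$, the argument $2^kx-a$ lies in $D$.

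Apply Proposition 11 to each of these functions, for $0\le k\le J$, with $r=J+2p+5$. The resulting $G$ differs from $F_J$ by at most $24\cdot4^p\,2^{-r}\le2^{-J}$. Its cost is
$$\sum_{k=0}^J\big(O(2^{kp/2})+r^{O(1)}\big)=O(2^{Jp/2}).\qquad∎$$

### B.3 Activation Functions with a Corner

Let $\lambda(t)=t$ for $t\ge0$ and $\lambda(t)=\beta t$ for $t<0$. We claim that $\lambda\in\mathcal N_1(1)$ for some $\beta>0$ with $\beta\ne1$.

At a corner $t_0$, the quotient $(\sigma(t_0+\eta t)-\sigma(t_0))/\eta$ converges, as $\eta\downarrow0$, to a piecewise linear function with two different slopes. In the leaky case this limit is a multiple of such a $\lambda$. Otherwise $e=1$, and we add a multiple of the identity, computed by the spare neuron. In both cases $\lambda^{-1}(t)=-\lambda(-t)/\beta$ also lies in $\mathcal N_1(1)$.

**Lemma 12.** We have $\operatorname{cost}(G_+)\le4\operatorname{cost}(G)+2$ and $\operatorname{cost}(\chi)=O(\log n)$.

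*Proof.* Consider
$$y\leftarrow\eta y+G(x),\qquad y\leftarrow\lambda^{-1}\big(\lambda(y)+\eta G(x)\big),\qquad y\leftarrow(y-G(x))/\eta.$$
If $G(x)$ and $G(x)+\eta y$ have the same strict sign, this adds exactly $\lambda^{-1}(G(x))$ to $y$. Otherwise $|G(x)|\le\eta|y|$, and both the amount added and $\lambda^{-1}(G(x))$ are bounded by $\max\{1,1/\beta\}\,\eta|y|$. Letting $\eta\to0$ gives $\operatorname{cost}(\lambda^{-1}(G))\le3\operatorname{cost}(G)+2$. The first claim follows because $G_+$ is a linear combination of $G$ and $\lambda^{-1}(G)$. In particular, a continuous piecewise affine function on $\mathbb R$ with $q$ breakpoints has cost at most $2q$.

The function $s(t)=\Delta(t-1)$ is odd and $4$-periodic. If $h=s$ on $[0,M]$ and $4$ divides $M$, then $\operatorname{sign}(t-M)h(|t-M|)$ equals $s$ on $[0,2M]$. Start with $M=4$ and iterate Lemma 9(ii). After a translation, this gives a function of cost $O(\log n)$ that equals $\Delta$ on $[-4n,4n]$.

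Substitute it into (3), and include the affine functions $x_j+2$ and $4n-2-x_j$, for $1\le j\le p$, in the minimum. The resulting expression equals $\chi$ on all of $\mathbb R^p$. It uses $O(1)$ further positive parts, so its cost is $O(\log n)$. ∎

**Lemma 13 (Reversible Bit Extraction).** There is a homeomorphism $\Phi$ of $\mathbb R^{p+1}$, with $\Phi,\Phi^{-1}\in\mathcal N_{p+1}(O(L))$, such that
$$\Phi(x,y)=(x,\,y+b(z)/2)\qquad\text{on }Q_z\times[-1,1],\text{ for every }z\in Z.$$

*Proof.* Say that a point $4c+\xi$, with $c\in\mathbb Z^{p+1}$ and $\xi\in[-\frac32,\frac32]^{p+1}$, has *address* $c$ and *offset* $\xi$.

Let $\tau$ be an integer-valued function on an interval of integers that changes value $q$ times. There is a continuous piecewise affine $\hat\tau$, of cost at most $4q$, that equals $\tau(k)$ on each $[4k-\frac32,4k+\frac32]$. Shearing one coordinate by $4\hat\tau$ of another performs the instruction $c_i\leftarrow c_i+\tau(c_j)$ and preserves offsets. The inverse shear has the same cost.

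Write $u=c_1$ and $v=c_{p+1}$. A point of $Q_z\times[-1,1]$ starts at address $(z,0)$.

*Step 1: move the index into $v$.* Go through the binary digits of $c_1,\dots,c_p$, taking each coordinate from its most significant digit downwards. If the $t$-th digit visited ($t=0,1,\dots$) has place value $2^l$ in $c_j$, execute
$$v\leftarrow v+2^t\mathbf 1_{c_j\ge2^l},\qquad c_j\leftarrow c_j-2^l\mathbf 1_{v\ge2^t}.$$
At the end $c_1=\dots=c_p=0$ and $v=iL+j$, where $z\mapsto(i,j)$ is a bijection onto $\{0,\dots,L-1\}^2$. Write $b_{ij}=b(z)$. This step costs $O(\log n)$.

*Step 2: load a word and mark one digit.* Put $M=4^L$ and $w_i=\sum_{t<L}b_{it}4^t$. Execute
$$u\leftarrow u+M\lfloor v/L\rfloor+w_{\lfloor v/L\rfloor},\qquad v\leftarrow v-L\lfloor u/M\rfloor,\qquad u\leftarrow u+2\cdot4^v,$$
$$v\leftarrow v+L\lfloor u/M\rfloor,\qquad u\leftarrow u-M\lfloor v/L\rfloor.$$
Since $w_i+2\cdot4^j<M$, the result is $u=w_i+2\cdot4^j$ and $v=iL+j$. Each of the five tables changes value fewer than $L$ times on the range where it is used, so this step costs $O(L)$. The $t$-th base-$4$ digit of $u$ now equals $3$ exactly when $t=j$ and $b_{ij}=1$.

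*Step 3: scan the word.* For $t=L-1,\dots,0$, put $V_t=L^24^{L-1-t}$. Round $t$ begins with $0\le u<4^{t+1}$ and $0\le v<V_t$. First add $\frac12\mathbf 1_{u\ge3\cdot4^t}$ to the last coordinate of the *offset*, using a shear by $\hat\tau/2$. Then execute
$$v\leftarrow v+V_t\lfloor u/4^t\rfloor,\qquad u\leftarrow u-4^t\lfloor v/V_t\rfloor.$$
This moves the leading digit of $u$ to $v$ and gives the bounds required for the next round. Each round costs $O(1)$. Over all rounds, the last offset increases by $b(z)/2$, so it stays in $[-1,\frac32]$.

*Step 4: restore the address.* Undo all the address instructions in reverse order, leaving the offsets unchanged.

The composite of these shears is the required $\Phi$. ∎

We have no control of $\Phi$ between the cubes. Its injectivity makes such control unnecessary.

*Proof of Proposition 11 for activations with a corner.* We show that $\operatorname{cost}(B)=O(L)$. Let $\eta>0$ satisfy $\eta(1+1/\beta)\le\frac18$, write $s=\eta\chi(x)$, and define
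$$\Theta_a(x,y)=\big(x,\ a+\lambda^{-1}(\lambda(y-a)+s)\big).$$
This homeomorphism adds $s$ to $y$ when $y\ge a$, and adds $s/\beta$ when $y\le a-s/\beta$. Its inverse is obtained by replacing $s$ with $-s$. By Lemma 12, $\Theta=\Theta_{3/4}^{-1}\circ\Theta_{1/4}$ lies in $\mathcal N_{p+1}(O(\log n))$. With $\gamma=1-1/\beta\ne0$, it has two properties:

- it fixes $(x,y)$ if $y\le\frac18$, if $y\ge1$, or if $\chi(x)=0$;
- it adds $\gamma s$ to $y$ if $|y-\frac12|\le\frac18$.

In particular, $\Theta$ is the identity outside $U=\bigcup_zQ_z\times[0,1]$.

Let $\Psi=\Phi^{-1}\circ\Theta\circ\Phi$ and $|y|\le\frac18$. If $x\in Q_z$, Lemma 13 gives $\Psi(x,y)=(x,y+\gamma s\,b(z))$. Suppose instead that $x$ lies in none of the cubes. Lemma 13 shows that
$$U\subseteq\Phi\Big(\bigcup_zQ_z\times[-1,1]\Big).$$
Since $\Phi$ is injective, $\Phi(x,y)\notin U$, and so $\Psi(x,y)=(x,y)$. We conclude that
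$$\Psi(x,y)=(x,\,y+\gamma\eta B(x))\qquad(x\in\mathbb R^p,\ |y|\le\tfrac18).$$
Conjugating by $y\leftarrow\gamma\eta y$ gives a map that equals the shear by $B$ on $|y|\le1/(8|\gamma|\eta)$. Its depth bound does not depend on $\eta$. Let $\eta\to0$. ∎

### B.4 Curved Activation Functions

A polynomial activation admits no compactly supported cutoff, so we need a second construction. Every function whose cost is estimated in this section is a polynomial.

**Lemma 14 (Products and Compositions).** Univariate quadratics have cost at most $1$. There is an absolute constant $A$ such that, for polynomials $G,H$ on $\mathbb R^d$ and $h$ on $\mathbb R$,
$$\operatorname{cost}(GH)\le A(1+\operatorname{cost}G+\operatorname{cost}H),\qquad\operatorname{cost}(h\circ G)\le A(1+\operatorname{cost}h+\operatorname{cost}G).$$
Consequently, a product of $s\ge2$ polynomials of cost at most $c$ has cost at most $s^{O(1)}(1+c)$. The same holds for a composition of $s$ univariate ones.

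*Proof.* With $t_0,a,b$ as in Definition 1, we have locally uniformly
$$\sigma_\eta(t):=\frac{\sigma(t_0+\eta t)-\sigma(t_0)}{a\eta}=t+\frac ba\,\eta t^2+o(\eta).$$
Hence the map given by
$$y\leftarrow\eta y+G(x),\qquad y\leftarrow\sigma_\eta(y),\qquad y\leftarrow(y-G(x))/\eta$$
converges to the shear by $(b/a)G^2$. Thus $\operatorname{cost}(G^2)\le2\operatorname{cost}(G)+1$. This handles quadratics and, by polarization, products.

For compositions, write $\mathcal D(G)=\partial_1G\cdot h(G)$ and observe that
$$h(G)=\frac{d}{d\eta}\Big|_{\eta=0}\mathcal D(G+\eta x_1)\;-\;x_1\,\frac{d}{d\eta}\Big|_{\eta=0}\mathcal D(G+\eta).$$
Each derivative is a locally uniform limit of difference quotients. By Lemmas 8 and 9(i), each has cost at most $2\operatorname{cost}(h)+4\operatorname{cost}(G)$. The product estimate handles the factor $x_1$.

For the last claim, split the $s$ factors along a balanced binary tree. Each of its $\lceil\log_2s\rceil$ levels multiplies the largest value of $1+\operatorname{cost}$ by at most a constant. ∎

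**Lemma 15 (Four Inexpensive Polynomials).** Let $r\ge2$ be an integer.

(i) Every linear combination of $T_1',T_2',T_4',\dots,T_{2^r}'$ has cost at most $2r$.

(ii) There is a polynomial $C_r$ of cost $O(r)$ with $|C_r(t)|\le1$ and $|C_r(t)-\cos t|\le2^{-r}$ for $|t|\le2^r$.

(iii) There is a polynomial $S_r:[-1,1]\to[0,1]$ of cost $r^{O(1)}$ with $|S_r(t)-\mathbf 1_{t>0}|\le2^{-2^r}$ for $2^{-r}\le|t|\le1$.

(iv) Some polynomial of cost $r^{O(1)}$ is within $2^{-r}$ of $|t|$ on $[-1,1]$.

*Proof.* (i) The chain rule gives
$$\sum_{j=0}^ra_jT'_{2^j}=a_0+T_2'\cdot\Big(\Big(\sum_{j=1}^ra_jT'_{2^{j-1}}\Big)\circ T_2\Big).$$
By Lemma 9(i), each step of the induction on $r$ adds at most $2$ to the cost.

(ii) The identity $T_{2M}(t)=1-2(1-t^2)(T_M'(t)/M)^2$, with (i) and Lemma 14, shows that $T_{4^r}$ has cost $O(r)$. For $M=4^r$, set
$$C_r(t)=T_M\Big(1-\frac{t^2}{2M^2}\Big)=\cos\Big(2M\arcsin\frac t{2M}\Big).$$
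Since $|\arcsin v-v|\le|v|^3$ on $[-1,1]$, the error is at most $|t|^3/(4M^2)\le2^{-r}$.

(iii) The cubic $q(t)=(3t-t^3)/2$ maps $[-1,1]$ to itself and preserves signs there. It satisfies
$$1-q(t)^2=(1-t^2)^2(1-t^2/4)\le(1-t^2)^2.$$
Its $3r$-th iterate therefore differs from $\operatorname{sign}t$ by at most $\exp(-8^rt^2)$. Take $S_r=(1+q^{\circ3r})/2$, and use Lemma 14 for the cost.

(iv) Take $t\,q^{\circ3r}(t)$, and treat $|t|\le2^{-r}$ and $|t|\ge2^{-r}$ separately. ∎

*Proof of Proposition 11 for curved activations.*

*Step 1: the cutoff.* On $[-4n,4n]$, the function $\Delta+1$ is obtained by applying $t\mapsto|t-a|$ successively for $a=0,2n,n,\dots,4,2$. The minimum and the positive part in (3) require $O(1)$ further absolute values. All arguments lie in $[-4n,4n]$.

Replace each absolute value by the polynomial of Lemma 15(iv), rescaled to $[-8n,8n]$, with index a large multiple of $r$. The exact operations (absolute value, minimum, maximum) are $1$-Lipschitz, so the errors add. Lemma 14 then gives a polynomial $\tilde\chi$ of cost $r^{O(1)}$ with $|\tilde\chi-\chi|\le2^{-r-1}$ on $D$.

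*Step 2: the index.* If $x\in Q_z$, then $(x_k+2)/4\in z_k+[\frac14,\frac34]$. For $0\le l<\log_2n$, put
$$\theta_{k,l}(x)=\pi\,2^{-l}\,\frac{x_k+2}{4}+\frac\pi2.$$
On $Q_z$ we have $|\cos\theta_{k,l}|\ge1/n$, and the cosine is positive exactly when the $l$-th binary digit of $z_k$ is $1$. On $D$ we have $|\theta_{k,l}|\le4n$.

Define $s=O(r)$ by $2^s=16nL$. The polynomial $S_s(C_s(\theta_{k,l}))$ has cost $r^{O(1)}$ and maps $D$ into $[0,1]$. On each $Q_z$, it is within $2^{-64L}$ of that digit.

There are $2\log_2L$ such polynomials. Divide them into two lists $(d_l)$ and $(d_l')$, indexed by $0\le l<\log_2L$. The corresponding exact digits are those of two integers $i,j\in\{0,\dots,L-1\}$, and $z\mapsto(i,j)$ is a bijection. Write $b_{ij}=b(z)$, and set
$$E=\prod_l\big(1+(2^{-2^l}-1)d_l\big),\qquad E'=\prod_l\big(1+(4^{2^l}-1)d_l'\big).$$
Both have cost $r^{O(1)}$. On $D$ they satisfy $0\le E\le1$ and $1\le E'\le4^L$. On $Q_z$, telescoping the products gives
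$$|E-2^{-i}|\le2^{-10L},\qquad|E'-4^j|\le2^{-10L}.\tag{4}$$

*Step 3: the table.* Put $w_i=\sum_{t<L}b_{it}4^{-t}$ and $\alpha_i=\pi2^{-i-1}$. We seek
$$P=\sum_{t<L}a_t2^{-t}T'_{2^t}\qquad\text{with}\qquad P(\cos\alpha_i)=w_i\quad(0\le i<L).$$
By (A4), the conditions read $\sum_ta_t\sin(2^t\alpha_i)=w_i\sin\alpha_i$. The coefficient $\sin(2^t\alpha_i)$ is $1$ for $t=i$ and $0$ for $t>i$, so this triangular system has a solution. It satisfies $|a_i|\le2+\sum_{t<i}|a_t|$, and hence $|a_i|\le2^{i+1}$. By (A4) and Lemma 15(i),
$$|P|\le4^L\text{ and }|P'|\le16^L\text{ on }[-1,1],\qquad\operatorname{cost}(P)\le2L.\tag{5}$$

*Step 4: the bit.* Define
$$V=\pi E'\cdot P\big(C_{10L}(\pi E/2)\big),\qquad\tilde b=S_{r+2}\big(-C_{10L}(V)\big).$$
On $D$ we have $|V|\le\pi16^L\le2^{10L}$, so $0\le\tilde b\le1$ there.

On $Q_z$, (4) gives $|C_{10L}(\pi E/2)-\cos\alpha_i|\le3\cdot2^{-10L}$. Together with (4), (5) and $L\ge2$, this yields
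$$|V-\pi4^jw_i|\le\pi\,(3\cdot64^L+2)\,2^{-10L}\le\tfrac18.$$
Now $4^jw_i$ is the sum of an even integer, the bit $b_{ij}$, and a number in $[0,\frac13]$. Thus $-\cos(\pi4^jw_i)$ is at least $\frac12$ if $b_{ij}=1$, and at most $-\frac12$ if $b_{ij}=0$. The value $-C_{10L}(V)$ differs from it by at most $\frac14$. Therefore $|\tilde b-b(z)|\le2^{-r-1}$ on $Q_z$.

Since $\chi$ vanishes off the cubes, throughout $D$ we have
$$|\tilde b\tilde\chi-B|\le|\tilde\chi-\chi|+|\tilde b\chi-B|\le2^{-r}.$$
The polynomial $\tilde b\tilde\chi$ is formed by a fixed number of products and compositions from polynomials of cost $O(L)$ or $r^{O(1)}$. Lemma 14 bounds its cost by $O(L)+r^{O(1)}$. ∎

### B.5 General Activation Functions

Non-affine polynomials are curved, so we may assume that $\sigma$ is not a polynomial. Here $e=1$, and we let a shear borrow one more coordinate. Let $\operatorname{cost}^*(G)$ be the least $L$ for which $(x,y,u)\mapsto(x,y+G(x),u)$ belongs to $\mathcal N_{d+2}(L)$. Lemma 8 holds for $\operatorname{cost}^*$, and $\operatorname{cost}^*(\sigma)\le1$. In this section, "cost" means $\operatorname{cost}^*$.

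For $h\in C(\mathbb R)$ we have
$$\operatorname{cost}^*(h\circ G)\le\operatorname{cost}^*(h)+2\operatorname{cost}^*(G).\tag{6}$$
To see this, let $\eta\to0$ in
$$u\leftarrow\eta u+G(x),\qquad y\leftarrow y+h(u),\qquad u\leftarrow(u-G(x))/\eta.$$
The outer assignments borrow $y$, and the middle one borrows $x_1$. Applying (6) repeatedly to the innermost factor shows that a composition of univariate functions costs at most twice the sum of their costs.

**Lemma 16 (Emulating the ReLU).** For $0<\eta\le\frac18$, some function of cost $O(\log^3(1/\eta))$ is within $12\eta$ of $t_+$ on $[-1,1]$.

*Proof.* *Step 1: an odd nonlinearity.* Let $\sigma$ be differentiable at $t_0$. The function $\psi_0(t)=\sigma(t_0+t)-\sigma(t_0)-\sigma'(t_0)t$ is $o(t)$ at $0$ and is not identically zero. Each $\psi_c(t)=\psi_0(t+c\psi_0(t))$, for $c\in\mathbb R$, is $o(t)$ and has finite cost.

Suppose that every $\psi_c$ is even. Then $\psi_0$ is even, and $\psi_0(t+c\psi_0(t))=\psi_0(t-c\psi_0(t))$ for all $c$ and $t$. So $\psi_0$ is symmetric about each $t$ in the non-empty open set $\{\psi_0\ne0\}$, and each such $2t$ is a period. This forces $\psi_0$ to be constant, a contradiction.

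Taking the odd part of a suitable $\psi_c$ and rescaling, we obtain an odd $\psi$ of finite cost with $\psi(t)=o(t)$ and $\psi(1)=1$.

*Step 2: an amplifier.* Put $H(t)=t+\mu(t/2-\psi(t))$ for a small fixed $\mu>0$. On $[-1,1]$, the ratio $H(t)/t$ extends continuously and is uniformly $1+O(\mu)$. It is at most $1$ on a neighbourhood of $\pm1$ that does not depend on $\mu$, and at least $1+\mu/4$ near $0$. Hence $H$ maps $[-1,1]$ to itself, preserves signs, and satisfies
$$|H(t)|\ge\min\{(1+\mu/4)|t|,\gamma\}$$
for some $\gamma\in(0,1]$.

Let $A(t)=H^{\circ s}(t/4)$ for a suitable $s=O(\log(1/\eta))$. Then $A:[-4,4]\to[-1,1]$ preserves signs, and $|A(t)|\ge\gamma$ when $|t|\ge\eta$. Its cost is $O(\log(1/\eta))$.

*Step 3: a switch.* For $2\eta\le a\le1$, the map $t\mapsto t-\frac a2A(t)$ moves points of $[-4,4]$ by at most $a/2$. It sends $[-a,a]$ into $(1-\gamma/2)[-a,a]$, as one sees by treating $|t|\le a/2$ and $|t|\ge a/2$ separately.

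Apply these maps successively for $a=\frac\gamma4(1-\gamma/2)^i$, $i=0,1,\dots$, as long as $a\ge2\eta$. The composite $Y$ has cost $O(\log^2(1/\eta))$. It moves points of $[-2,2]$ by at most $\frac14$, and $|Y|\le2\eta$ on $[-\gamma/4,\gamma/4]$.

Fix a continuous $[0,1]$-valued function equal to $1$ on $[-1,-\gamma]$ and to $0$ on $[\gamma,1]$. By (A1), some $h$ of finite cost, independent of $\eta$, is within $\gamma/4$ of it on $[-1,1]$. The function $g=Y\circ h\circ A$ has cost $O(\log^2(1/\eta))$, and on $[-4,4]$ it satisfies
$$-\tfrac12\le g\le\tfrac32,\qquad g(t)\ge\tfrac12\ \ (t\le-\eta),\qquad|g(t)|\le2\eta\ \ (t\ge\eta).$$

*Step 4: removing the negative part.* For $8\eta\le a\le1$, consider $t\mapsto t+\frac a4\,g(t+\frac a2)$. By the bounds on $g$, this map sends $[-a,-\frac a2+\eta]$ into $[-\frac78a,0]$. It moves each point of $[-\frac a2+\eta,3]$ by at most $a\eta/2$. So it improves the bound $t\ge-a$ to $t\ge-\frac78a$, while changing $t_+$ by at most $a\eta/2$.

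Apply these maps successively for $a=(7/8)^i$, $i=0,1,\dots$, as long as $a\ge8\eta$. Starting in $[-1,1]$, the positive part changes by at most $4\eta$ in total, and the final value is at least $-8\eta$. There are $O(\log(1/\eta))$ maps, which gives the stated cost. ∎

**Proposition 17.** For $F$ and $J$ as in Proposition 10, some $G$ with $\operatorname{cost}^*(G)=O(2^{Jp}J^3)$ satisfies $|F-G|\le3\cdot2^{-J}$ on $[0,1]^p$.

*Proof.* Let $n=2^J$. The function $\phi$ is built from affine functions using $O(1)$ positive parts, whose arguments are $O(n)$ on $[-n,n]^p$. By Lemma 16, rescaled, and (6), some $\tilde\phi$ of cost $O(J^3)$ is within $(n+1)^{-p-1}$ of $\phi$ there. Put
$$G(x)=F(0)+\sum_{v\in\{0,\dots,n\}^p}\big(F(v/n)-F(0)\big)\,\tilde\phi(nx-v).$$
This is within $1/n$ of the piecewise affine interpolant of $F$, which is within $1/n$ of $F$. ∎

### B.6 Proofs of the GDN Approximation Results

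*Proof of Theorem 3.* We may assume $R>0$. Put $\theta=\epsilon/(\kappa_2\sqrt m)$ and $\Lambda=\kappa'\theta\kappa_1/\delta$. By (2), the map $\tilde f=\operatorname{Log}_{y^\star}\circ f\circ\operatorname{Exp}_{x^\star}$ is defined on $\tilde K=\operatorname{Log}_{x^\star}(K)\subseteq[-R,R]^p$. By (1), its coordinates satisfy
$$|\tilde f_j(u)-\tilde f_j(v)|\le\kappa'\theta+\Lambda|u-v|.$$
Following McShane (1934), set $F_j(u)=\min_{v\in\tilde K}(\tilde f_j(v)+\Lambda|u-v|)$. This function is $\Lambda$-Lipschitz on $\mathbb R^p$ and lies within $\kappa'\theta$ of $\tilde f_j$ on $\tilde K$.

After rescaling $[-R,R]^p$ to the unit cube, $F_j$ is $2R\sqrt p\,\Lambda$-Lipschitz for the maximum norm. Let $J$ be the least integer with $2^J\ge6\sqrt p\,N$. Proposition 10 or 17 gives a function $G_j$ with
$$|G_j-F_j|\le R\Lambda/N\le\kappa'\theta\qquad\text{on }[-R,R]^p.$$
Its cost is $O(N^{p/2})$ in the first two rows of Table 1 and $O(N^p\log^3N)$ in the third.

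Start from $(u,0)\in\mathbb R^p\times\mathbb R^m$, apply the shears $y_j\leftarrow y_j+G_j(u)$ for $j=1,\dots,m$, and project onto $y$. In the third row, each shear borrows another output coordinate; when $m=1$ we add one for this purpose. The resulting map is a locally uniform limit of networks with the width and depth in Table 1.

Choose one such network $g$ whose coordinates are within $\kappa'\theta$ of the $G_j$ on $\tilde K$. Then
$$|g-\tilde f|\le3\kappa'\theta\sqrt m=\epsilon/\kappa''\le1\qquad\text{on }\tilde K.$$
Both maps therefore take $\tilde K$ into the ball of radius $R'+1$, where $\operatorname{Exp}_{y^\star}$ is $\kappa''$-Lipschitz. This proves (i). ∎

*Proof of Corollary 7.* Extend $f$ to $\mathbb R^p$ by composing it with the nearest-point projection onto the cube; this preserves $\omega$. We may take $x^\star=0$, $\kappa_1=1$, $\kappa_2=3$ and $R=\sqrt p$. Constant $f$ are trivial. Otherwise apply Theorem 3 with $\delta=L^{-2/p}$ and $\epsilon=3\sqrt m\,\omega(f,\delta)$, after scaling $f$ so that $\epsilon\le1$. ∎

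## Appendix C. Proofs of the Obstruction Results

*Proof of Theorem 5.* *Step 1: the target.* There exist $m$ pairwise anticommuting symmetric orthogonal matrices of size $2^{m-1}$. The classical construction starts from $(1)$ and passes from a family $(A_k)$ to
$$A_k\otimes\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad I\otimes\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$
Take block-diagonal copies to reach size $p+1$ or $p$. In the second case, append a zero row and column. We obtain symmetric matrices $A_1,\dots,A_m$ of size $p+1$ such that $A_v=\sum_kv_kA_k$ satisfies
$$|A_v(u,0)|=|v|\,|u|\qquad(u\in\mathbb R^p,\ v\in\mathbb R^m).$$
Define $f_k(x)=\langle A_k\hat x,\hat x\rangle$, where $\hat x=(x,(|x|^2-1)/2)$.

*Step 2: nearly antipodal pairs.* For $|u|=1$, $|v|\le1$ and small $\tau>0$, put
$$(w,r)=\tau A_v(u,0)\in\mathbb R^p\times\mathbb R,\qquad x_\pm=\pm(1+r)u+w.$$
The points $x_\pm$ are distinct and lie in the ball of radius $2$. Replacing $(u,v)$ by $(-u,-v)$ exchanges them. Uniformly in $(u,v)$,
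$$\hat x_\pm=\pm(u,0)+(w,r)\pm(ru,\langle u,w\rangle)+O(\tau^2).$$
Hence $f_k(x_+)-f_k(x_-)=4\langle A_k(u,0),(w,r)\rangle+O(\tau^2)$. Fix $\tau$ so small that
$$\langle v,f(x_+)-f(x_-)\rangle=4\tau+O(\tau^2)\ge3\tau\qquad\text{whenever }|u|=|v|=1.$$

*Step 3: conclusion.* Suppose that a network of width at most $p+m-1$ has error less than $\epsilon_0=\tau/2$. By (A3), there is a continuous injection $G:\mathbb R^p\to\mathbb R^{p+m-1}$ whose first $m$ coordinates are within $\tau$ of $f$ on the ball.

Write $\mathbb B^k$ for the closed unit ball. The map $H(u,v)=G(x_+)-G(x_-)$ is odd and nowhere zero on $S^{p-1}\times\mathbb B^m$. Moreover, $\langle H(u,v),(v,0)\rangle\ge\tau$ when $|v|=1$. Extend it to $\mathbb B^p\times S^{m-1}$ by
$$H(su,v)=sH(u,v)+(1-s)(v,0),\qquad0\le s\le1.$$
We obtain a continuous, odd, nowhere-zero map from $\partial(\mathbb B^p\times\mathbb B^m)\cong S^{p+m-1}$ to $\mathbb R^{p+m-1}$. This contradicts the Borsuk–Ulam theorem. ∎

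*Proof of Proposition 6.* The cube contains at least $(4\epsilon)^{-p}$ points at mutual distance at least $4\epsilon$. Every assignment of values $\pm2\epsilon$ to these points extends to a $1$-Lipschitz function. The signs of the networks therefore shatter them. The networks have $O(L)$ parameters and are evaluated by $O(L)$ arithmetic operations and comparisons, with constants depending on $p$, $w$ and $\sigma$. By (A2), $(4\epsilon)^{-p}=O(L^2)$. ∎
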